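\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide,tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ut}{\underline{t}}
\DeclareMathOperator{\dist}{dist}

\title[Joint limits of constrained control problems]{On the joint limit of vanishing discount and frequent signals in constrained control problems with ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A diffusion in a bounded Lipschitz domain of $\R^n$ can be pushed in any direction at proportional cost, but only at Poisson times of rate $\lambda$. It incurs a Lipschitz running cost and a permanent cost after reaching the boundary, and costs are discounted at rate $r$. We determine the behaviour of the normalised value as $r\to0$ and $\lambda\to\infty$ together. If the boundary is unattainable, the two limits commute. If the diffusion coefficient is smooth and uniformly elliptic, they do not commute, unless giving up is optimal. We find all joint limits in this case. When $\log(1/r)/\sqrt{2\lambda}\to s$, the limit is the smaller of the cost of giving up and the value of an ergodic singular control problem in which the state must keep intrinsic distance at least $s$ from the boundary. No convexity of the domain or the running cost is needed. We also treat renewal signals, where regularly varying gaps of tail index above two produce a killing rate in place of the margin, and we obtain the margin for downward control of one-dimensional diffusions.
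\end{abstract}

\maketitle

\noindent \textup{2020} \textit{Mathematics Subject Classification}: 93E20, 49N25, 60J60, 60F10

\section{Introduction}

Two idealisations are standard when a diffusion is steered by pushes with proportional costs:
\begin{itemize}
\item[(A)] the controller may act at any moment, and not only at the arrivals of a signal process of rate $\lambda$;
\item[(B)] costs are averaged over an infinite horizon, and not discounted at a rate $r$.
\end{itemize}
Together they give ergodic singular control. This is a sound model of a patient controller who acts often, provided that the normalised value $rV$ of the discounted constrained problem approaches the ergodic singular value as $r\to0$ and $\lambda\to\infty$ simultaneously.

Each limit has been studied on its own. Item (A) is justified for Poisson signals in one-dimensional models in \cite{LS1,Saa1,NY,Noba}, building on \cite{Wang,Lempa}. Item (B) goes back to \cite{Kar}; see \cite{MRT,Hynd} for convex problems in several dimensions and \cite{Saa2} for a recent general result in one dimension. The closest work is that of Lempa and Saarinen \cite{LS2}. For downward control of a recurrent one-dimensional diffusion with natural boundaries, they show that both orders of the limits lead to the same problem. As the value is monotone in $\lambda$, the joint limit then exists as well.

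Natural boundaries exclude one of the main reasons for exercising control, which is to prevent a bankruptcy, an overflow or an extinction. A singular controller can prevent such an event forever, while a controller who must wait for signals cannot. The purpose of this paper is to find what replaces the commuting diagram of \cite{LS2} when ruin is possible.

We work in a bounded Lipschitz domain of any dimension, with pushes in all directions, Lipschitz data and a cost rate $c$ after ruin. Let the diffusion coefficient be smooth and uniformly elliptic. Write $\beta(s)$ for the ergodic singular value under the constraint that the state stays at distance at least $s$ from the boundary, in the metric defined by the noise. Our main result (Theorem \ref{thm:margin} and Corollary \ref{cor:poisson}) says that for Poisson signals
\[
rV\longrightarrow \min\{c,\beta(s)\}\qquad\text{whenever}\qquad r\to0,\quad\lambda\to\infty,\quad \frac{\log(1/r)}{\sqrt{2\lambda}}\to s\in[0,\infty].
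\]
Thus the constraint on the times of control survives in the limit as a constraint on the state. Every number between $\min\{c,\beta(0)\}$ and $c$ is a joint limit, and the two iterated limits are the endpoints.

The same theorem covers periodic signals, with a different formula for $s$. Regularly varying gaps of tail index $\alpha>2$ lead instead to a problem with an explicit killing rate (Theorem \ref{thm:heavy}). If the boundary is unattainable, the limits commute with error $O(\lambda^{-1/2}+r)$ for Poisson signals, even for degenerate diffusions (Corollary \ref{cor:commute}). We do not treat restricted directions of pushing in several dimensions, but Theorem \ref{thm:one} gives the margin for the downward control model of \cite{LS2} with a ruin level.

The exponent $\sqrt{2\lambda}\times\text{distance}$ is familiar from diffusions reset to a fixed point \cite{EM}. Logarithmic safety stocks appear in queueing control \cite{BW}, and the order of the patience and frequency limits is known to matter in repeated games \cite{AMP}. We know of no earlier determination of the joint limit for the present problems. The multidimensional proofs compare policies directly and use neither explicit solutions nor free boundaries.

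Section 2 collects facts on the diffusion. Section 3 defines the problems and proves three preparatory lemmas. The limit theorems are in Section 4, and Section 5 computes the limits for Brownian motion in a ball.

\section{Underlying dynamics}

Let $\mu:\R^n\to\R^n$ and $\sigma:\R^n\to\R^{n\times n}$ be bounded and Lipschitz. Under $\P_y$, the uncontrolled process starts at $y$ and solves
\begin{equation}\label{sde}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t .
\end{equation}
Its generator is $\A=\mu\cdot\nabla+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$. We fix a bounded open set $D$ and put $\tau_0=\inf\{t\ge0:X_t\notin D\}$. The next two assumptions are used only where they are mentioned.

\begin{assumption}\label{as:dom}
The set $D$ has Lipschitz boundary.
\end{assumption}

\begin{assumption}\label{as:ell}
The function $\sigma$ is smooth, and $\sigma\sigma^\top\ge\sigma_0^2I$ for some $\sigma_0>0$.
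\end{assumption}

Under Assumption \ref{as:dom}, patching together the inward directions of the boundary charts gives a smooth compactly supported vector field $w$ and a constant $\kappa>0$ such that
\begin{equation}\label{inward}
\dist(x+hw(x),D^c)\ge2\kappa h\qquad\text{for all $x\in\bar D$ and all small $h>0$.}
\end{equation}

For the rest of this section both assumptions hold. Let $\dd(x)$ be the distance from $x$ to $D^c$ in the Riemannian metric $(\sigma\sigma^\top)^{-1}$. It is Lipschitz and comparable to $\dist(x,D^c)$. Put
\[
D_s=\{x\in\bar D:\dd(x)\ge s\}.
\]
We need three standard facts.

First, $2t\log\P_y(\tau_0\le t)\to-\dd(y)^2$ as $t\to0$, uniformly on $\bar D$. This follows from Varadhan's small-time large deviation principle \cite{Var}, in the form that is uniform in the starting point \cite[Section 5.6]{DZ}, because each boundary point is a limit of exterior points. Since $\P_y(\tau_0\le t)$ increases in $t$, for each $\eta>0$ there is therefore $K_\eta$ with
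\begin{equation}\label{varadhan}
K_\eta^{-1}e^{-(\dd(y)+\eta)^2/2t}\le\P_y(\tau_0\le t\wedge1)\le\P_y(\tau_0\le t)\le K_\eta e^{-((\dd(y)-\eta)^+)^2/2t}
\end{equation}
for all $t>0$ and $y\in\bar D$.

Second, $y\mapsto\P_y(\tau_0\le t)$ is continuous on $D$. By the exterior cone condition and the Gaussian lower bound on the transition density, there is $p_0>0$ such that for small $\eta$
\begin{equation}\label{cone}
\P_y(\tau_0\le\eta^2)\ge p_0\qquad\text{when }\dd(y)\le\eta .
\end{equation}

Third, $\dd$ is locally semiconcave in $D$ with linear modulus \cite{MM}. Its superdifferential $\partial\dd(z)$ consequently has the following properties \cite[Section 3.3]{CS}. It is upper semicontinuous in $z$, it equals Clarke's generalised gradient, and it is the convex hull of the limits of gradients at $z$. These limits satisfy $|\sigma(z)^\top p|=1$. Locally uniformly in $z\in D$,
\begin{equation}\label{semi}
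\dd(x)\le\dd(z)+p\cdot(x-z)+O(|x-z|^2),\qquad p\in\partial\dd(z).
\end{equation}

\section{The control problems}

The following assumption is in force throughout, except in Theorem \ref{thm:one}.

\begin{assumption}\label{as:cost}\quad
\begin{enumerate}
\item The running cost $\pi:\R^n\to[0,\infty)$ is bounded and Lipschitz. The cost rate after ruin is a constant $c\ge0$.
\item The cost $\gamma(z)$ of a push $z\in\R^n$ is convex and positively homogeneous, and $\gamma_0|z|\le\gamma(z)\le\gamma_1|z|$ with $0<\gamma_0\le\gamma_1<\infty$.
\item The signals arrive at times $0=T_0<T_1<\cdots$. Their gaps are independent copies of a variable $G>0$ with $\E G^2<\infty$.
\end{enumerate}
\end{assumption}

We write
\[
\lambda=1/\E G,\qquad a=\lambda\,\E G^2,\qquad \Delta=\gamma_1\operatorname{diam}D,
\]
and always take $r\le1$ and $a\le1$. For Poisson signals $a=2/\lambda$. Constants $K$ depend only on $\mu,\sigma,D,\pi,\gamma,c$, while constants $K'$ may depend on further quantities fixed in the argument. For a Lipschitz function $\phi$ on $\bar D$, $\|\phi\|$ is the sum of its supremum norm and its Lipschitz constant.

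In the \emph{constrained problem}, a policy consists of a filtered space carrying $W$ and the stopping times $T_i$, together with $\mathcal F_{T_i}$-measurable pushes $\eta_i$. The gap $T_{i+1}-T_i$ is independent of the $\sigma$-field generated by $\mathcal F_{T_i}$ and $W$. All filtrations satisfy the usual conditions. The state starts from $X_{0-}=x\in D$, follows \eqref{sde} between signals, and satisfies $X_{T_i}=X_{T_i-}+\eta_i$. Ruin occurs at
\[
\tau=\inf\{t\ge0:X_t\notin D\text{ or }X_{t-}\notin D\}.
\]
Let $A_i=\{T_i\le\tau,\ X_{T_i-}\in D\}$ be the event that signal $i$ finds the system alive. On $A_i$ we require $X_{T_i}\in\bar D$. The value is $V(x)=\inf J$, where
\[
J=\E\Big[\int_0^\tau e^{-rt}\pi(X_t)dt+\sum_{i\ge0}\one_{A_i}e^{-rT_i}\gamma(\eta_i)+e^{-r\tau}\frac cr\Big].
\]
The controller can give up by jumping to $\partial D$, so
\begin{equation}\label{giveup}
0\le rV\le c+r\Delta .
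\end{equation}

The analysis is built on the \emph{hazard}
\[
k(y)=\frac\lambda r\,\E_y\big[e^{-r\tau_0};\,\tau_0\le G\big],\qquad y\in\bar D,
\]
where $G$ is independent of the diffusion. It is the rate of ruin from position $y$, measured in units of the discount rate. Split $\E e^{-r\tau}$ according to the gap in which ruin occurs. For every real $v$ this gives
\begin{equation}\label{identity}
J-\frac vr=\E\Big[\int_0^\tau e^{-rt}(\pi(X_t)-v)dt+\sum_{i\ge0}\one_{A_i}e^{-rT_i}\Big(\gamma(\eta_i)+\frac{c-v}{\lambda}k(X_{T_i})\Big)\Big].
\end{equation}

In the \emph{singular problem}, a controlled process is a c\`adl\`ag adapted solution, on some filtered space, of
\[
dZ_t=\mu(Z_t)dt+\sigma(Z_t)dW_t+d\xi_t .
\]
Here $Z_0$ may be random, and $\xi$ has finite variation with $\xi_0=0$. The cost of control is $\Gamma_t=\int_{(0,t]}\gamma(d\xi/d|\xi|)\,d|\xi|$. For a compact set $C\subset\bar D$, we call $Z$ \emph{$C$-admissible} if it stays in $C$. For Borel $g:C\to[0,\infty]$, let
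\[
B(g,C)=\inf_{Z\ C\text{-admissible}}\ \limsup_{t\to\infty}\frac1t\E\Big[\int_0^tg(Z_u)du+\Gamma_t\Big],
\]
with $\inf\emptyset=\infty$. We call the upper limit the \emph{average $g$-cost} of $Z$. The \emph{fraction of time} that $Z$ spends in a set $U$ is $\limsup_tt^{-1}\E\int_0^t\one_U(Z_u)du$.

For Borel $\phi:C\to[0,\infty]$ we define, with $0\cdot\infty=0$,
\begin{equation}\label{Lambda}
\Lambda(\phi,C)=\sup\{v\in[0,c]:v\le B(\pi+(c-v)\phi,C)\}.
\end{equation}
This is the parametric form \cite{Din} of the problem of minimising $(P+cH)/(1+H)$, with the option of paying $c$. Here $P$ is the average $\pi$-cost and $H$ is the average of the killing rate $\phi(Z)$. From the definition, $\Lambda$ increases in $\phi$ and decreases in $C$, and
\begin{equation}\label{Lprop}
\Lambda(0,C)=c\wedge B(\pi,C),\qquad\Lambda(\phi+\varepsilon,C)\le\Lambda(\phi,C)+c\varepsilon .
\end{equation}
If $\phi$ is bounded, $B(\pi+(c-v)\phi,C)$ is continuous in $v$ or identically infinite. Then $v=\Lambda(\phi,C)$ itself satisfies the inequality in \eqref{Lambda}, with equality if $v<c$.

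The first lemma compares ergodic costs with costs up to a stopping time.

\begin{lemma}\label{lem:restart}\quad
\begin{enumerate}
\item[(i)] Let $v\le B(g,C)$ be real. Let $Z$ be a controlled process and $\zeta$ a stopping time such that $Z_t\in C$ for $t<\zeta$. If $\E\zeta<\infty$, then
\[
\E\Big[\int_0^\zeta(g(Z_t)-v)dt+\Gamma_{\zeta-}\Big]\ge-\Delta .
\]
For any such $\zeta$, integrable or not, $\E\int_{(0,\zeta)}e^{-rt}[(g(Z_t)-v)dt+d\Gamma_t]\ge-\Delta$.
\item[(ii)] Let $g$ be bounded and $B=B(g,C)<\infty$. There is a $C$-admissible $Z$ with $\E\int_0^\infty e^{-rt}[(g(Z_t)-B)dt+d\Gamma_t]\le1$. For every such $Z$ and every stopping time $\zeta$,
\[
\E\int_{(0,\zeta]}e^{-rt}[(g(Z_t)-B)dt+d\Gamma_t]\le1+\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\E\zeta>0$. Concatenate independent copies of $(Z_t)_{t<\zeta}$, joining consecutive copies by a jump of cost at most $\Delta$. The result is $C$-admissible. By Wald's identity and the elementary renewal theorem, its average $g$-cost is at most $(\E[\int_0^\zeta g(Z_t)dt+\Gamma_{\zeta-}]+\Delta)/\E\zeta$. This proves the first inequality. For the second, apply it to $\zeta\wedge\mathbf e$, where $\mathbf e$ is an independent exponential time of rate $r$.

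(ii) Take a process with average $g$-cost below $B+r$, and put
\[
F(t)=\E\Big[\int_0^t(g(Z_u)-B-r)du+\Gamma_t\Big].
\]
Then $F$ is bounded above and tends to $-\infty$. If $\E F(t+\mathbf e)>F(t)$ for all $t$, iteration would give $\E F(\mathbf e_1+\dots+\mathbf e_j)\ge0$ for all $j$, which is impossible. Hence $\E F(t_0+\mathbf e)\le F(t_0)$ for some $t_0$, and $Z_{t_0+\cdot}$ has the required property.

For the last claim, apply (i) to $Z_{\zeta+\cdot}$ under the probability measure with density proportional to $e^{-r\zeta}$. It shows that the contribution of $(\zeta,\infty)$ is at least $-\Delta$. If $\zeta=\infty$ almost surely, there is nothing to prove.
\end{proof}

Two diffusions at different positions have different noise, and cancelling the difference continuously would cost an infinite amount. As with no-trade bands under transaction costs, we cancel it only after it has reached a given size.

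\begin{lemma}\label{lem:reset}
Let $R_0=0$ and $dR_t=H_tdW_t$ with $H$ bounded, except at a locally finite set of stopping times. At each of these, $R$ is reset to $0$ from a point of norm at least $\varepsilon$. Then for $\rho\ge0$ and $t\le\infty$,
\[
\E\sum_{u\le t}e^{-\rho u}|R_u-R_{u-}|\le\frac1\varepsilon\,\E\int_0^te^{-\rho u}|H_u|^2du .
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to the non-negative process $e^{-\rho u}|R_u|^2$. A reset lowers $|R|^2$ by $|R_{u-}|^2\ge\varepsilon|R_u-R_{u-}|$.
\end{proof}

The last lemma turns the sum in \eqref{identity} into an integral. Let $\ut$ be the last signal time in $[0,t]$.

\begin{lemma}\label{lem:signal}
We have $r\E\int_0^\infty e^{-rt}(t-\ut)dt\le a$. For every policy and every Lipschitz $\phi$,
\[
\Big|\frac1\lambda\E\sum_{i\ge0}\one_{A_i}e^{-rT_i}\phi(X_{T_i})-\E\int_0^\tau e^{-rt}\phi(X_t)dt\Big|\le K\|\phi\|\Big(1+\frac{\sqrt a}r\Big).
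\]
\end{lemma}

\begin{proof}
Put $m_r=\E\int_0^Ge^{-rt}dt$. Then $0\le1/\lambda-m_r\le ra/(2\lambda)$, so $m_r\ge1/(2\lambda)$. Also $\sum_i\E e^{-rT_i}=1/(rm_r)$. The first quantity in the lemma equals $m_r^{-1}\E\int_0^Gte^{-rt}dt$, which is at most $a$.

Replacing $1/\lambda$ by $m_r$ changes the sum by at most $a\|\phi\|$. The sum then equals $\E\int_0^{\tau'}e^{-rt}\phi(X_{\ut})dt$, where $\tau'$ is the first $T_i$ for which $A_i$ fails. No signal lies in $(\tau,\tau')$, so $t-\ut>1$ on $(\tau+1,\tau')$. Hence $\E\int_\tau^{\tau'}e^{-rt}dt\le1+a/r$.

Finally, $X$ solves \eqref{sde} between signals, so $\E[|X_t-X_{\ut}|\wedge1]\le K\E\sqrt{t-\ut}$. By the first claim and Jensen's inequality, replacing $X_{\ut}$ by $X_t$ on $[0,\tau)$ costs at most $K\|\phi\|\sqrt a/r$.
\end{proof}

\section{Main results}

We first show that waiting for signals amounts to singular control with killing at the relative rate $k$. Neither ellipticity nor regularity of $D$ is needed for this.

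\begin{theorem}[Comparison with singular control]\label{thm:compare}
Let $\phi\ge0$ be Lipschitz on $\bar D$, and let $x\in D$.
\begin{enumerate}
\item[(i)] If $\phi\le k$ on $\bar D$, then
\[
rV(x)\ge\Lambda(\phi,\bar D)-K(1+\|\phi\|)(\sqrt a+r).
\]
\item[(ii)] If the closed $\sqrt a$-neighbourhood of a compact set $C$ lies in $D$, and $k\le\phi$ on this neighbourhood, then
\[
rV(x)\le\Lambda(\phi,C)+K(1+\|\phi\|)(\sqrt a+r).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $v=\Lambda(\phi,\bar D)$ and $g=\pi+(c-v)\phi$, so that $v\le B(g,\bar D)$. Under any policy, $X$ is a controlled process which lies in $\bar D$ before $\tau$. By \eqref{identity} and Lemma \ref{lem:signal},
\[
J-\frac vr\ge\E\int_{(0,\tau)}e^{-rt}[(g(X_t)-v)dt+d\Gamma_t]-K\|\phi\|\Big(1+\frac{\sqrt a}r\Big).
\]
By Lemma \ref{lem:restart}(i), the expectation is at least $-\Delta$.

(ii) Let $v=\Lambda(\phi,C)$ and $g=\pi+(c-v)\phi$. By \eqref{giveup} we may assume $v<c$, and then $B(g,C)=v$. Take $Z$ from Lemma \ref{lem:restart}(ii) and adjoin an independent signal process. We construct a policy that follows $Z$.

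Let $R_0=0$ and $dR_t=(\sigma(X_t)-\sigma(Z_t))dW_t$, and reset $R$ to $0$ at those signals for which $|R_{T_i-}|\ge\sqrt a$. Set $\eta_0=Z_0-x$ and
\[
\eta_i=\xi_{T_i}-\xi_{T_{i-1}}+\int_{T_{i-1}}^{T_i}(\mu(Z_u)-\mu(X_u))du+R_{T_i}-R_{T_i-},\qquad i\ge1 .
\]
We continue this recursion after ruin, which does not affect $J$. By induction over the gaps,
\begin{equation}\label{track}
X_t-Z_t=R_t-(\xi_t-\xi_{\ut})-\int_{\ut}^t(\mu(Z_u)-\mu(X_u))du .
\end{equation}
In particular $|X_{T_i}-Z_{T_i}|\le\sqrt a$. So the policy is admissible and $k(X_{T_i})\le\phi(X_{T_i})$.

Put $\delta_t=|X_t-Z_t|\wedge1$. By \eqref{track},
\[
\delta_t^2\le2|R_t|^2+2|\xi_t-\xi_{\ut}|+K(t-\ut),\qquad\text{and}\qquad\E|R_t|^2\le a+K\E(t-\ut).
\]
Lorden's inequality \cite{Lor} says that the mean wait from any fixed time to the next signal is at most $\E G^2/\E G=a$. Since $\xi$ is independent of the signals, Fubini's theorem gives
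\[
\E\int_0^\infty e^{-rt}|\xi_t-\xi_{\ut}|dt\le a\,\E\int_0^\infty e^{-ru}d|\xi|_u\le\frac a{\gamma_0}\Big(1+\frac cr\Big).
\]
With Lemma \ref{lem:signal} and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{delta}
\E\int_0^\infty e^{-rt}\delta_t^2dt\le\frac{Ka}r,\qquad\E\int_0^\infty e^{-rt}\delta_tdt\le\frac{K\sqrt a}r .
\end{equation}

Now $\gamma$ is subadditive, and $T_i\le\tau$ on $A_i$. By \eqref{delta}, the drift terms in the $\eta_i$ have total discounted cost at most $K\sqrt a/r$. By Lemma \ref{lem:reset} and \eqref{delta}, so do the resets. Hence
\[
\E\sum_i\one_{A_i}e^{-rT_i}\gamma(\eta_i)\le\Delta+\E\int_{(0,\tau]}e^{-rt}d\Gamma_t+\frac{K\sqrt a}r .
\]
Insert this into \eqref{identity}, apply Lemma \ref{lem:signal}, and replace $g(X_t)$ by $g(Z_t)$ using \eqref{delta}. We obtain
\[
J-\frac vr\le\E\int_{(0,\tau]}e^{-rt}[(g(Z_t)-v)dt+d\Gamma_t]+K(1+\|\phi\|)\Big(1+\frac{\sqrt a}r\Big).
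\]
By Lemma \ref{lem:restart}(ii), the expectation is at most $1+\Delta$.
\end{proof}

To make the two bounds meet, we must confine a singularly controlled process to a smaller set at little cost. One way is to deform space.

\begin{lemma}\label{lem:shift}
Let $w$ be a smooth compactly supported vector field, and let $\kappa>0$ and $0<h\le1$. If $C'$ contains the closed $\kappa h$-neighbourhood of $\{x+hw(x):x\in C\}$, then
\[
B(\pi,C')\le(1+K'h)B(\pi,C)+K'h,
\]
where $K'$ depends on $w$ and $\kappa$, but not on $h$, $C$ or $C'$.
\end{lemma}

\begin{proof}
Let $Z$ be $C$-admissible, and put $Y=Z+hw(Z)$. By It\^o's formula, $dY=\tilde\mu_tdt+\tilde\sigma_tdW+d\tilde\xi$. Here $|\tilde\mu_t-\mu(Z_t)|+|\tilde\sigma_t-\sigma(Z_t)|\le K'h$, and the cost of $\tilde\xi$ is at most $(1+K'h)\Gamma$.

Let $R_0=0$ and $dR=(\sigma(Y+R)-\tilde\sigma)dW$, with a reset to $0$ whenever $|R|$ reaches $\kappa h$. Then $Z'=Y+R$ is $C'$-admissible, and $|Z'-Z|\le K'h$. Its control consists of $\tilde\xi$, the term $\int(\tilde\mu-\mu(Z'))dt$ and the resets. The second part costs at most $K'h$ per unit time. By Lemma \ref{lem:reset}, the third costs at most $K'h^2/(\kappa h)$ per unit time. Since $\pi$ is Lipschitz, the claim follows.
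\end{proof}

By \eqref{inward}, for small $h$ we have in particular
\begin{equation}\label{edge}
B\big(\pi,\{\dist(\cdot,D^c)\ge\kappa h\}\big)\le(1+Kh)B(\pi,\bar D)+Kh .
\end{equation}

\begin{corollary}[Unattainable boundary]\label{cor:commute}
Let Assumption \ref{as:dom} hold, and suppose that $\P_y(\tau_0<\infty)=0$ for all $y\in D$. Then
\[
\sup_{x\in D}\big|rV(x)-c\wedge B(\pi,\bar D)\big|\le K(\sqrt a+r).
\]
\end{corollary}

\begin{proof}
By \eqref{giveup} we may assume that $a$ is small. Since $k=0$ on $D$, Theorem \ref{thm:compare} applies with $\phi=0$. Combine it with \eqref{edge} for $\kappa h=2\sqrt a$.
\end{proof}

A second way to confine a process is to delete time. The next lemma shows that a rarely visited region can be cut out altogether.

\begin{lemma}\label{lem:delete}
Let $U\subset\R^n$ be open, $0<\rho\le1$, $0<\delta\le1/2$ and $U_\rho=\{\dist(\cdot,U)<\rho\}$. Suppose that a $C$-admissible process $Z$ has average $g$-cost at most $b$ and spends a fraction of time at most $\delta\rho$ in $U_\rho$. Then
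\[
B(g,C\setminus U)\le b+K(1+b)\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Put $\nu_0'=0$ and
\[
\nu_i=\inf\{u\ge\nu_{i-1}':Z_u\in\bar U\},\qquad\nu_i'=\inf\{u\ge\nu_i:Z_u\notin U_\rho\}.
\]
These times do not accumulate, since $Z$ is c\`adl\`ag. The process lies in $U_\rho$ on the intervals $[\nu_i,\nu_i')$, and in $C\setminus U$ at all other times.

Fix $t$. Let $H$ be the total length of these intervals within $[0,t]$, and let $N$ be the number of them completed by time $t$. Put $M_i=\int_{\nu_i\wedge t}^{\nu_i'\wedge t}\sigma(Z)dW$, so that $\E\sum_i|M_i|^2\le K\E H$. During a completed interval $Z$ moves by at least $\rho$. Since $|M_i|\le\rho/2+|M_i|^2/(2\rho)$, this gives
\[
\frac\rho2\le|\xi|\big((\nu_i,\nu_i']\big)+K(\nu_i'-\nu_i)+\frac{|M_i|^2}{2\rho},\qquad i\le N .
\]
Summing over $i$ yields $\rho\,\E N\le K(\E\Gamma_t+\E H/\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
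\E\sum_{i\le N}|M_i|\le K\Big(\E\Gamma_t+\frac{\E H}\rho\Big)^{1/2}\Big(\frac{\E H}\rho\Big)^{1/2}.
\end{equation}

Now remove the intervals $[\nu_i\wedge t,\nu_i'\wedge t)$ from the time axis. Precisely, let $\mathcal T$ be the set of remaining times, and let $\vartheta$ be the right-continuous inverse of $u\mapsto\int_0^u\one_{\mathcal T}$. By L\'evy's characterisation, $W'_u=\int_0^{\vartheta_u}\one_{\mathcal T}\,dW$ is a Wiener process for the filtration $(\mathcal F_{\vartheta_u})$. The process $Z'_u=Z_{\vartheta_u}$ is a controlled process driven by $W'$. Its control agrees with $\xi$, except that a removed interval is replaced by the single jump
\[
\xi_{\nu_i'}-\xi_{\nu_i-}+\int_{\nu_i}^{\nu_i'}\mu(Z_u)du+M_i .
\]
If $\nu_1=0$, the first interval only changes the starting point. Moreover, $\zeta=t-H$ is a stopping time of the new filtration, and $Z'_u\in C\setminus U$ for $u<\zeta$.

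For real $v$ with $0\le v\le B(g,C\setminus U)$, Lemma \ref{lem:restart}(i) now gives
\[
v(t-\E H)\le\E\Big[\int_0^tg(Z_u)du+\Gamma_t\Big]+K\E H+K\E\sum_{i\le N}|M_i|+\Delta .
\]
Divide by $t$, use \eqref{cs} and let $t\to\infty$. We get $v(1-\delta)\le b+K\delta+K\sqrt{(b+\delta)\delta}$, which implies the claim.
\end{proof}

Under Assumptions \ref{as:dom} and \ref{as:ell}, the ergodic singular value with margin $s$ is
\[
\beta(s)=B(\pi,D_s),\qquad\beta(\infty)=\infty .
\]
As $s$ grows, the sets $D_s$ may develop cusps, split, or lose entire thin pieces at once. The value is continuous nevertheless. A geometric analogue is the interior approximation of sets of finite perimeter \cite{Sch}.

\begin{proposition}[Continuity in the margin]\label{prop:cont}
Under Assumptions \ref{as:dom} and \ref{as:ell}, the function $\beta:[0,\infty]\to[0,\infty]$ is non-decreasing and continuous.
\end{proposition}

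\begin{proof}
Monotonicity is clear, and $\beta(s)=\infty$ for $s>\max\dd$. Continuity at $0$ follows from \eqref{edge}. It remains to fix $s\in(0,\infty)$ and a finite $b>\beta(s-)$, and to prove that $\beta(s+)\le b$. Constants $K'$ may depend on $s$ and $b$. Consider the compact set of critical points
\[
\Sigma=\{z:\dd(z)=s,\ 0\in\partial\dd(z)\},\qquad\Sigma_\rho=\{\dist(\cdot,\Sigma)<\rho\}.
\]
We delete the time spent near $\Sigma$ and deform space elsewhere. If $\Sigma$ is empty, Steps 1 and 2 are not needed.

\emph{Step 1: the admissible set is thin near $\Sigma$.} Let $z\in\Sigma$. By Carath\'eodory's theorem, $0=\sum_{j\le n+1}t_jp_j$ is a convex combination of vectors $p_j\in\partial\dd(z)$ with $|\sigma(z)^\top p_j|=1$, and we may take $t_1\ge1/(n+1)$. Let $\rho$ be small, $0<\eta\le\rho^2$, $x\in D_{s-\eta}$ and $|x-z|\le3\rho$.

By \eqref{semi}, $p_j\cdot(x-z)\ge-K'\rho^2$ for every $j$. Since $t_1p_1=-\sum_{j>1}t_jp_j$, also $p_1\cdot(x-z)\le K'\rho^2$. With $e_z=p_1/|p_1|$, we therefore have
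\begin{equation}\label{thin}
|e_z\cdot(x-z)|\le\ell:=K'\rho^2 .
\end{equation}

\emph{Step 2: little time is spent near $\Sigma$.} Let $Z$ be $D_{s-\eta}$-admissible with average $\pi$-cost at most $b$. Let $f(\rho)$ be the fraction of time it spends in $\Sigma_\rho$. Choose a maximal $\rho$-separated set $\{z_j\}\subset\Sigma$. Fix a smooth $\chi\ge0$ which equals $1$ on $\{|x|\le2\}$ and is supported in $\{|x|<3\}$. Fix also $Q\in C_c^\infty(\R)$ with $Q(y)=y^2$ on $[-1,1]$. Define
\[
u(x)=\ell^2\sum_j\chi\Big(\frac{x-z_j}\rho\Big)Q\Big(\frac{e_{z_j}\cdot(x-z_j)}\ell\Big).
\]
The supports of the terms have bounded overlap, so $|\nabla u|\le K'\rho^2$ on $\R^n$.

On $D_{s-\eta}$, \eqref{thin} shows that the terms of $\A u$ containing $Q''$ add up to $\sum_j\chi((x-z_j)/\rho)|\sigma^\top e_{z_j}|^2$. All other terms are $O(\ell/\rho)$ and vanish off $\Sigma_{3\rho}$. Thus
\[
\A u\ge\sigma_0^2\one_{\Sigma_\rho}-K'\rho\one_{\Sigma_{3\rho}}\qquad\text{on }D_{s-\eta}.
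\]
It\^o's formula gives $\E\int_0^t\A u(Z)\le2\sup|u|+\sup|\nabla u|\,\E\Gamma_t/\gamma_0$. Therefore
\[
f(\rho)\le K'\rho^2+K'\rho f(3\rho).
\]
The same inequality at $3\rho$, with $f\le1$, gives $f(3\rho)\le K'\rho$. Hence $f(\rho)\le K'\rho^2$. Apply Lemma \ref{lem:delete} to $U=\Sigma_{\rho/2}$, with $\rho/2$ in place of $\rho$. We obtain
\begin{equation}\label{cut}
B(\pi,D_{s-\eta}\setminus U)\le b+K'\sqrt\rho\qquad\text{for all }0<\eta\le\rho^2 .
\end{equation}

\emph{Step 3: deformation.} Keep $\rho$ fixed. At each point of the compact set $E=\{\dd=s\}\setminus U$, some direction strictly separates $\partial\dd$ from $0$. By upper semicontinuity, the same direction works at nearby points. A partition of unity gives a smooth compactly supported field $w$ and $\kappa>0$ such that $p\cdot w(x)\ge4\kappa$ for all $x$ near $E$ and all $p\in\partial\dd(x)$. By the mean value theorem for Lipschitz functions,
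\[
\dd(x+hw(x))\ge\dd(x)+3\kappa h
\]
for all $x$ in an open neighbourhood $O$ of $E$ and all small $h$. On the compact set $\bar D\setminus(O\cup U)$, the function $|\dd-s|$ is bounded away from zero.

For small $h$, the map $x\mapsto x+hw(x)$ therefore sends $D_{s-\kappa h}\setminus U$ into $D_{s+2\kappa h}$. As $\dd$ is Lipschitz, $D_{s+\kappa h}$ contains a neighbourhood of the image whose radius is proportional to $h$. Apply Lemma \ref{lem:shift} and \eqref{cut}, and let $h\to0$. This gives $\beta(s+)\le b+K'\sqrt\rho$, with the constant of \eqref{cut}. Finally let $\rho\to0$.
\end{proof}

We can now identify the joint limits. The discount rate and the law of $G$ vary along a sequence, and they enter through
\[
I(\rho)=\frac\lambda r\,\E e^{-\rho^2/(2G)} .
\]

\begin{theorem}[The safety margin]\label{thm:margin}
Let Assumptions \ref{as:dom} and \ref{as:ell} hold. Suppose that $r\to0$ and $a\to0$, and that for some $s\in[0,\infty]$
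\begin{equation}\label{sharp}
I(\rho)\to\infty\quad\text{for }0<\rho<s,\qquad I(\rho)\to0\quad\text{for }\rho>s .
\end{equation}
Then $rV\to c\wedge\beta(s)$ uniformly on $D$.
\end{theorem}

\begin{proof}
Integrating \eqref{varadhan} against the law of $G$ gives
\begin{equation}\label{kI}
(eK_\eta)^{-1}I(\dd(y)+\eta)\le k(y)\le K_\eta I\big((\dd(y)-\eta)^+\big).
\end{equation}

\emph{Upper bound.} By \eqref{giveup} we may assume $s<\infty$. Fix $\eta,\varepsilon>0$. Eventually the $\sqrt a$-neighbourhood of $D_{s+3\eta}$ lies in $D_{s+2\eta}$, and by \eqref{kI} we have $k\le\varepsilon$ there. Theorem \ref{thm:compare}(ii) with $\phi=\varepsilon$, together with \eqref{Lprop}, gives
\[
\limsup\,\sup_DrV\le c\wedge\beta(s+3\eta)+c\varepsilon .
\]
Let $\varepsilon,\eta\to0$ and use Proposition \ref{prop:cont}.

\emph{Lower bound.} If $s=0$, use Theorem \ref{thm:compare}(i) with $\phi=0$. Otherwise fix $s',\eta>0$ with $s'+3\eta<s$, and let $0\le v<c\wedge\beta(s')$. Choose a Lipschitz function $\chi$ with values in $[0,1]$ which equals $1$ on $\{\dd\le s'+\eta\}$ and $0$ on $\{\dd\ge s'+2\eta\}$. For each $M$, \eqref{kI} shows that $M\chi\le k$ eventually. Hence
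\[
\liminf\,\inf_DrV\ge\Lambda(M\chi,\bar D).
\]

Suppose that $\Lambda(M\chi,\bar D)<v$. Then some $\bar D$-admissible process has average $(\pi+(c-v)M\chi)$-cost below $v$. Its average $\pi$-cost is below $v$, and it spends a fraction of time at most $v/((c-v)M)$ in $\{\dd\le s'+\eta\}$. Apply Lemma \ref{lem:delete} with $U=\{\dd<s'\}$ and a fixed small $\rho$. For large $M$ it gives $\beta(s')\le v+K'M^{-1/2}$, with $K'$ independent of $M$. For $M$ large enough this contradicts $v<\beta(s')$.

Thus $\liminf\inf_DrV\ge c\wedge\beta(s')$. Let $s'\uparrow s$ and use Proposition \ref{prop:cont}.
\end{proof}

\begin{corollary}[All joint limits for Poisson signals]\label{cor:poisson}
Let Assumptions \ref{as:dom} and \ref{as:ell} hold, and let the signals be Poisson. If $r\to0$, $\lambda\to\infty$ and $\log(1/r)/\sqrt{2\lambda}\to s\in[0,\infty]$, then $rV\to c\wedge\beta(s)$ uniformly on $D$. The limit points of $rV(x)$ as $(r,\lambda)\to(0,\infty)$ form exactly the interval $[c\wedge\beta(0),c]$, and
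\[
\lim_{r\to0}\limsup_{\lambda\to\infty}|rV(x)-c\wedge\beta(0)|=0,\qquad\lim_{\lambda\to\infty}\limsup_{r\to0}|rV(x)-c|=0 .
\]
In particular, the two limits commute if and only if $c\le\beta(0)$.
\end{corollary}

\begin{proof}
By Laplace's method,
\[
\E e^{-\rho^2/(2G)}=\int_0^\infty\lambda e^{-\lambda t-\rho^2/2t}dt=e^{-(\rho+o(1))\sqrt{2\lambda}},
\]
which gives \eqref{sharp}. Every sequence has a subsequence along which $s$ exists, and every $s\in[0,\infty]$ occurs. By Proposition \ref{prop:cont}, the range of $c\wedge\beta$ is the stated interval. The iterated limits follow by contradiction from the cases $s=0$ and $s=\infty$, on choosing a diagonal sequence.
\end{proof}

For periodic signals, $G=1/\lambda$ and $I(\rho)=(\lambda/r)e^{-\lambda\rho^2/2}$. Theorem \ref{thm:margin} then applies with $s=\lim\sqrt{2\log(1/r)/\lambda}$.

The margin is also visible in the behaviour of every nearly optimal policy.

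\begin{corollary}\label{cor:policy}
In the setting of Theorem \ref{thm:margin}, let $\beta(s)<c$, and consider policies with $r(J-V(x))\to0$. Then
\[
\E e^{-r\tau}\to0\qquad\text{and}\qquad r\,\E\int_0^\tau e^{-rt}\dist(X_t,D_s)dt\to0 .
\]
\end{corollary}

\begin{proof}
Let $\chi=\dist(\cdot,D_s)\wedge1$. Replace $\pi$ by $\pi+1-\chi$ and $c$ by $\beta(s)+1$. By Theorem \ref{thm:margin}, the normalised value of the new problem tends to $\beta(s)+1$. In the new problem the given policies have normalised cost
\[
rJ+1-r\,\E\int_0^\tau e^{-rt}\chi(X_t)dt-(c-\beta(s))\E e^{-r\tau}.
\]
Since $rJ\to\beta(s)$, both subtracted terms tend to zero.
\end{proof}

If the gaps have a heavy tail, ruin comes from a single gap of macroscopic length. No position is safe from such a gap, and the limit takes a different form.

\begin{theorem}[Heavy-tailed gaps]\label{thm:heavy}
Let Assumptions \ref{as:dom} and \ref{as:ell} hold. Let $G=G_1/\lambda$, where $\E G_1=1$ and $\bar F(t)=\P(G_1\ge t)$ is regularly varying with index $-\alpha$, $\alpha>2$. If $r\to0$, $\lambda\to\infty$ and $\lambda\bar F(\lambda)/r\to\theta\in(0,\infty)$, then uniformly on $D$
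\[
rV\to\Lambda(q,\bar D)=\inf_{\eta>0}\Lambda(q,D_\eta),\qquad\text{where }q(y)=\theta\,\E_y[\tau_0^{-\alpha}].
\]
\end{theorem}

\begin{proof}
Here $a=\E G_1^2/\lambda\to0$, and
\[
k(y)=\frac{\lambda\bar F(\lambda)}r\,\E_y\Big[e^{-r\tau_0}\frac{\bar F(\lambda\tau_0)}{\bar F(\lambda)}\Big].
\]
The decreasing functions $e^{-rt}\bar F(\lambda t)/\bar F(\lambda)$ converge to $t^{-\alpha}$ uniformly on $[t_0,\infty)$ for each $t_0>0$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, they are at most $K'(1+t^{-\alpha-1})$. By \eqref{varadhan}, all negative moments of $\tau_0$ are bounded on $D_\eta$. Hence $k\to q$ uniformly on each $D_\eta$ with $\eta>0$. The formula $q(y)=\theta\alpha\int_0^\infty t^{-\alpha-1}\P_y(\tau_0\le t)dt$ shows that $q$ is positive and continuous on $D$. By \eqref{cone}, for small $\eta$,
\begin{equation}\label{blow}
\inf_{\dd\le\eta}q\ge\theta p_0\eta^{-2\alpha},\qquad\liminf\,\inf_{\dd\le\eta}k\ge\theta p_0\eta^{-2\alpha}.
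\end{equation}

It follows that every Lipschitz $\phi$ with $0\le\phi<q$ on $\bar D$ eventually satisfies $\phi\le k$. Let $\Lambda_-$ be the supremum of $\Lambda(\phi,\bar D)$ over such $\phi$, and let $\Lambda_+=\inf_\eta\Lambda(q,D_\eta)$. Theorem \ref{thm:compare}(i) gives $\liminf\inf_DrV\ge\Lambda_-$. Next apply Theorem \ref{thm:compare}(ii) with $C=D_\eta$ and a Lipschitz $\phi$ satisfying $q<\phi<q+\varepsilon$ on $D_{\eta/2}$. With \eqref{Lprop}, this gives $\limsup\sup_DrV\le\Lambda_+$. Since $\Lambda_-\le\Lambda(q,\bar D)\le\Lambda_+\le c$, it remains to show that $\Lambda_+\le v$ whenever $\Lambda_-<v<c$.

Fix such a $v$ and a small $\eta$. By \eqref{blow}, we can choose a Lipschitz $\phi$ with $0\le\phi<q$ such that
\[
\phi\ge q-\eta\ \text{ on }D_\eta,\qquad\phi\ge\tfrac12\theta p_0(2\eta)^{-2\alpha}\ \text{ on }\{\dd\le2\eta\}.
\]
Some $\bar D$-admissible process has average $(\pi+(c-v)\phi)$-cost below $v$. It spends a fraction of time at most $K'\eta^{2\alpha}$ in $\{\dd\le2\eta\}$. Apply Lemma \ref{lem:delete} with $U=\{\dd<\eta\}$ and $\rho$ proportional to $\eta$. This gives
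\[
B(\pi+(c-v)q,D_\eta)\le v+c\eta+K'\eta^{\alpha-1/2}.
\]
By \eqref{Lambda}, the right-hand side is also an upper bound for $\Lambda(q,D_\eta)$. Let $\eta\to0$.
\end{proof}

We finish with the one-sided model of \cite{LS2}, to which we add a ruin level $L$. Upward pushes are now forbidden, so a separate argument is needed. Let $\mu$ and $\sigma>0$ be locally Lipschitz on $(0,\infty)$. Let $S$ be the scale function and $m(dx)=2dx/(\sigma^2(x)S'(x))$ the speed measure. At Poisson signals, the controller may push the state down within $(0,L)$ at a cost $\gamma>0$ per unit. Ruin occurs on hitting $L$, and $J$ and $V$ are defined as before. Put
\[
\bar\beta(b)=\frac1{m(0,b)}\Big(\int_0^b\pi\,dm+\frac\gamma{S'(b)}\Big),\qquad\dd(b)=\int_b^L\frac{dy}{\sigma(y)} .
\]
The number $\bar\beta(b)$ is the average cost of reflection at $b$.

\begin{theorem}[Downward control in one dimension]\label{thm:one}
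Assume that $S(0+)=-\infty$ and $m(0,L)<\infty$, and that $\pi$ is continuous, non-negative and non-decreasing. Let $r\to0$, $\lambda\to\infty$ and $\log(1/r)/\sqrt{2\lambda}\to s<\dd(0+)$. Define $L_s\in(0,L]$ by $\dd(L_s)=s$. Then for each $x\in(0,L)$,
\[
rV(x)\to c\wedge\inf_{0<b\le L_s}\bar\beta(b).
\]
\end{theorem}

\begin{proof}
Put $p(y)=\E_ye^{-(r+\lambda)\tau_0}$, where $\tau_0$ is the hitting time of $L$. The Laplace transform version of Varadhan's estimate reads $\log p(y)\sim-\sqrt{2\lambda}\,\dd(y)$ for $y<L$. Hence $\lambda p(y)/r$ tends to $0$ for $y<L_s$ and to $\infty$ for $y>L_s$. As in \eqref{identity},
\begin{equation}\label{ruin}
\E e^{-r\tau}=\E\sum_i\one_{A_i}e^{-rT_i}p(X_{T_i}).
\end{equation}

\emph{Upper bound.} Never acting gives $rJ\to c$, because $\tau_0<\infty$ almost surely. Next fix $b<L_s$, and push the state to $b$ whenever a signal finds it above $b$. By \eqref{ruin}, $\E e^{-r\tau}\le(1+\lambda/r)p(b)\to0$.

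Let $j$ be the cost of this policy before ruin, without the signal at time zero. It is bounded and $C^1$, it vanishes at $L$, and
\[
(r-\A)j=\pi\ \text{ on }(0,b),\qquad(r+\lambda-\A)j=\pi+\lambda\gamma(y-b)+\lambda j(b)\ \text{ on }(b,L).
\]
On $(0,b]$ let $\psi(y)=\E_ye^{-r\tau_b}$, where $\tau_b$ is the hitting time of $b$. On $[b,L]$ let $\varphi$ solve $\A\varphi=(r+\lambda)\varphi$ with $\varphi(b)=1$ and $\varphi(L)=0$. We integrate against these functions, as in \cite{LS2,FLRS}. The boundary terms at $0$ vanish, because $j$ and $\psi$ are bounded, $m(0,b)<\infty$ and $S(0+)=-\infty$. Using $\varphi'(L)\le0$, Green's formula gives
\begin{align*}
\int_0^b\psi\pi\,dm&=rj(b)\int_0^b\psi\,dm-\frac{j'(b)}{S'(b)},\\
\int_b^L\varphi\,\big(\pi+\lambda\gamma(y-b)\big)dm&\ge\frac{j'(b)}{S'(b)},\\
\lambda\int_b^L\varphi\,(y-b)\,dm&\le\frac1{S'(b)}+\int_b^L\varphi\mu\,dm .
\end{align*}
Combining the three relations, we get
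\[
rj(b)\int_0^b\psi\,dm\le\int_0^b\psi\pi\,dm+\frac\gamma{S'(b)}+\int_b^L\varphi\,(\pi+\gamma\mu)\,dm .
\]
Since $\psi\to1$ and $\varphi\to0$ boundedly, $\limsup rj(b)\le\bar\beta(b)$. The normalised cost of first reaching $b$ from $x$ tends to zero. The upper bound now follows from the continuity of $\bar\beta$.

\emph{Lower bound.} Let $v$ be smaller than the claimed limit. If $s=0$, put $g=\pi$. If $s>0$, choose $L_s<b_1<b_2<L$ with $\bar\beta>v$ on $(0,b_2]$. Then put $g=\pi+M\one_{[b_1,L]}$, where $M\ge0$ and $Mm(b_1,b_2)\ge v\,m(0,L)$. In both cases
\[
F(y):=\int_0^y(v-g)\,dm\le\frac\gamma{S'(y)},\qquad0<y\le L .
\]
Define $u$ by $u'=S'F^+$ and $u(L)=0$. Then $u\le0$, $0\le u'\le\gamma$, and $u'$ is locally Lipschitz. Where $F>0$ we have $\A u=v-g$. Where $F\le0$ we have $g\ge v$, because $g$ is non-decreasing. So $\A u\ge v-g$ almost everywhere. For every policy, It\^o's formula for $e^{-rt}u(X_t)$ and localisation give
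\[
\E\Big[\int_0^\tau e^{-rt}(g(X_t)-v)dt+\gamma\sum_i\one_{A_i}e^{-rT_i}|\eta_i|\Big]\ge u(x).
\]
If $s=0$, this already yields $J-v/r\ge u(x)$.

Let $s>0$, and consider a gap starting from $y$. Let $h(y)$ be the Laplace transform at $r+\lambda$ of the entrance time into $[b_1,L]$. The expected discounted time spent in $[b_1,L]$ during the gap is at most $h(y)/\lambda$, while $p(y)\ge h(y)p(b_1)$. By \eqref{ruin},
\[
\frac{c-v}r\,\E e^{-r\tau}\ge(c-v)\frac{\lambda p(b_1)}r\,\E\int_0^\tau e^{-rt}\one_{[b_1,L]}(X_t)dt .
\]
The coefficient on the right eventually exceeds $M$, and then again $J-v/r\ge u(x)$. Hence $\liminf rV(x)\ge v$.
\end{proof}

Suppose that $\bar\beta$ decreases up to an optimal ergodic barrier $b^*$ and increases afterwards, as it does in \cite{LS2}. Then the limiting problem in Theorem \ref{thm:one} has the barrier $\min\{b^*,L_s\}$, unless giving up is cheaper. Figure \ref{fig} shows how the limits fit together.

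\begin{figure}[ht]
\begin{tikzpicture}[box/.style={draw,rounded corners,align=center,inner sep=6pt}]
\node[box] (v) at (0,2.8) {Discounted constrained problem: $rV$};
\node[box] (l) at (-5,0) {Ergodic singular\\ $c\wedge\beta(0)$};
\node[box] (m) at (0,0) {Margin $s$\\ $c\wedge\beta(s)$};
\node[box] (r) at (5,0) {Ruin\\ $c$};
\draw[->,thick] (v)--(l) node[midway,left=8pt] {\small $\lambda\to\infty$ first};
\draw[->,thick] (v)--(m) node[midway,fill=white] {$\frac{\log(1/r)}{\sqrt{2\lambda}}\to s$};
\draw[->,thick] (v)--(r) node[midway,right=8pt] {\small $r\to0$ first};
\end{tikzpicture}
\caption{The limits for Poisson signals under the assumptions of Corollary \ref{cor:poisson}.}\label{fig}
\end{figure}

\section{Illustration}

\subsection{Brownian motion in a ball}

Let $X$ be standard Brownian motion and $D=\{|x|<L\}$. Let a push $z$ cost $\gamma|z|$, and let $\pi(x)=|x|^2$ on $\bar D$. Then $\dd(x)=L-|x|$.

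Let $g\ge0$ be a continuous non-decreasing function of $|x|$, and let $\bar g(b)$ be its mean over the ball of radius $b$. We claim that
\begin{equation}\label{ball}
B(g,\{|x|\le\ell\})=\min_{0<b\le\ell}\Big(\bar g(b)+\frac{n\gamma}{2b}\Big).
\end{equation}
Normal reflection at radius $b$ has the uniform stationary law and pushes at rate $n/(2b)$, which gives one inequality. For the other, let $v$ be the minimum, and let $u$ be the radial function with $u'(\rho)=(2\rho/n)(v-\bar g(\rho))^+$. Then $|\nabla u|\le\gamma$ and $\A u+g\ge v$ almost everywhere. After smoothing $u$, It\^o's formula shows that every average $g$-cost is at least $v$.

For $g=\pi$ we have $\bar g(b)=nb^2/(n+2)$. The unconstrained optimal radius is $b^*=((n+2)\gamma/4)^{1/3}$, and for $s<L$
\[
\beta(s)=\frac{nb^2}{n+2}+\frac{n\gamma}{2b},\qquad b=\min\{b^*,L-s\}.
\]
For instance, take $n=1$, $L=2$, $\gamma=4/3$ and $c=17/12$. Corollary \ref{cor:poisson} gives
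\[
rV\to\begin{cases}1,&0\le s\le1,\\[2pt] \dfrac{(2-s)^2}3+\dfrac2{3(2-s)},&1\le s\le3/2,\\[8pt] 17/12,&s\ge3/2.\end{cases}
\]
In the first phase the usual ergodic singular problem is the correct limit. In the second, the controller pays for a narrower band in order to survive. In the third, survival is no longer worth its price. The transitions occur at signal rates of order $(\log(1/r))^2$ for Poisson signals, and of order $\log(1/r)$ for periodic signals.

\subsection{The same process with heavy-tailed signals}

The function $q(y)=\theta\,\E_y[\tau_0^{-\alpha}]$ is non-decreasing in $|y|$, by the strong Markov property of $|X|$. Theorem \ref{thm:heavy} and \eqref{ball} give
\[
rV\to c\wedge\inf_{0<b<L}\frac{\dfrac{nb^2}{n+2}+\dfrac{n\gamma}{2b}+c\,\bar q(b)}{1+\bar q(b)} .
\]
Here $\bar q\ge q(0)>0$. So if $\beta(0)<c$, the limit exceeds $\beta(0)$ for every $\theta>0$, and the first phase of the previous example is absent. For Pareto gaps, the critical signal rate is of order $r^{-1/(\alpha-1)}$.

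\end{document}
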